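# The Learning Curves of Empirical Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to first order, which learning curves least squares over a fixed convex class can have. We assume that the model is well specified, that the noise is independent of the design, symmetric, and bounded or Gaussian, that the isomorphic bound of Bartlett and Mendelson has order $n^{-\alpha}$ with $0<\alpha<1/2$, and that empirical and true norms agree at that scale. The excess risk and the generalization gap then obey one family of inequalities, and every solution is realized by a convex set of Lipschitz functions on a cube of suitable dimension. In particular, let $\varphi\ge0$ be continuous and periodic. When the noise is a random sign, the curve $n^{-\alpha}\varphi(\log n)^2$ occurs if and only if $\varphi$ is $\frac12$-Hölder. When it is Gaussian, the curve occurs if and only if $\varphi$ is locally in the Sobolev space $H^1$.

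**Keywords:** empirical minimization, learning curves, isomorphic coordinate projections, convex classes.

## 1 Introduction

Consider a class $F$ of functions with nonnegative means $Pf$. Let $P_n$ be the empirical measure of $n$ independent observations, and let $\hat f$ minimize $P_nf$ over $F$. Bartlett and Mendelson [1] estimated $P\hat f$ through the function
$$\xi_n(r)=\mathbb E\sup\{Pf-P_nf: f\in F,\ Pf=r\},$$
where an empty supremum is $0$. If $F$ is bounded, star-shaped around $0$, and satisfies the Bernstein condition $Pf^2\le C\,Pf$, the dominant term of their *isomorphic bound* is
$$r_n^*=\inf\{r>0:\xi_n(r)\le r/4\}.$$
Their direct analysis places $P\hat f$ among the near-maximizers of $\xi_n(r)-r$. For each large $n$ they exhibit a class with $r_n^*=1/4$ and $P\hat f\le1/n$, and Bartlett, Mendelson and Philips [2] obtained such a gap for a single class.

We ask what the whole sequence of risks can look like when the class and the distribution are fixed. Is it subject to any restriction other than $P\hat f\lesssim r_n^*$?

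For general Bernstein classes, a variant of the examples in [1, 2] shows that it is not. Take $P$ nonatomic, $0<\alpha<1$, and any numbers $0\le s_k\le k^{-\alpha}$. Let $F$ be the star-shaped hull of the functions $s_k-(s_k+k^{-\alpha})\mathbf 1_A$, where $|A|=k\ge1$. Then $r_n^*\le8n^{-\alpha}$, the minimizer takes $A$ to be the sample, and $P\hat f=s_n$ almost surely.

The question has a different answer for least squares over a convex class. By a *convex class* we mean a compact convex set $G$ of continuous functions on a compact metric space, containing $0$ and some function of nonzero $L_2$ norm. The regression function is assumed to lie in the class, and we translate it to $0$. Thus we observe copies of $(X,Y)$, where the noise $Y$ is independent of $X$. Throughout, $Y$ is symmetric, not identically zero, and either bounded or standard Gaussian.

The excess loss $f_g=(Y-g(X))^2-Y^2$ has mean $\|g\|^2=\mathbb Eg(X)^2$, and $r_n^*$ refers to the star-shaped hull of $\{f_g:g\in G\}$. For a measurable empirical minimizer $\hat g_n$, set
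$$R_n=\mathbb E\|\hat g_n\|^2,\qquad \Theta_n=\mathbb E\,(P-P_n)f_{\hat g_n}.$$
These are the learning curve and the generalization gap.

Suppose that $r_n^*\asymp n^{-\alpha}$ with $0<\alpha<1/2$, and that the empirical and true norms on $G$ differ by $o(n^{-\alpha/2})$ (Definition 2.1). In Section 2 we show that $\Theta_n\asymp r_n^*$, and that the isomorphic bound is the limiting case $n\to\infty$ of a bound on increments:
$$\big(\sqrt{R_n}-\sqrt{R_k}\big)^2\le\frac12\Big(1-\frac kn\Big)\Theta_k+o(k^{-\alpha}),\qquad n\ge k.\tag{1.1}$$
This follows from a finer constraint. When $Y$ is a random sign, the constraint reads
$$\min\Big\{1,\frac kn\Big\}\Theta_k\le\Theta_n+2\sqrt{R_n}\big(\sqrt{R_k}-\sqrt{R_n}\big)+o(n^{-\alpha})\quad\text{for all }k.\tag{1.2}$$
For other noise, $\min\{1,k/n\}$ is replaced by a function built from the quantiles of $|Y|$.

Our main result, Theorem 3.1, is that no further first-order improvement exists, even in the constants. Every pair of sequences of the above orders that satisfies the constraint is realized by a fixed convex set of $1$-Lipschitz functions on $[0,1]^d$ with uniform design, whenever $1/d<\alpha<2/d$.

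In Section 4 we solve the constraint for curves $n^{-\alpha}\varphi(\log n)^2$ with $\varphi\geq 0$ continuous and periodic. Sign noise allows exactly the $\frac12$-Hölder functions, including nowhere differentiable ones. Gaussian noise allows exactly the functions in $H^1_{\rm loc}$. For either noise there is a class on which one percent more data multiplies the risk by a power of $n$, infinitely often. Rates with $\alpha\ge1/2$ are not covered.

Earlier sharp results treat one sample size at a time. Chatterjee [4], van de Geer and Wainwright [13] and Saumard [11] prove concentration of the risk, and Kur and Rakhlin [7] bound it from below by the complexity of the class. Loog, Viering and Mey [8] showed that empirical minimization can have nonmonotone learning curves; see [14] for a survey. Chen, Min, Belkin and Karbasi [5] prescribe the rises and falls of the risk of linear regression as the dimension varies. We know of no earlier characterization of the curves that can occur as $n$ varies.

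Three ideas used here come from elsewhere. Allowing only functions far from the target to fit the noise goes back to Birgé and Massart [3], and appears in convex form in [4]. Evaluating the minimizer for one sample size on a sample of another size is the usual proof that the expected empirical minimum is monotone [9]; we use a coupling by quantiles in place of nested samples. Finally, proving pairwise optimality conditions sufficient by taking a convex hull is the idea behind convex interpolation [12].

### 1.1 Quantiles and transport

Let $Q(u)=\inf\{y\ge0:\Pr(|Y|>y)\le u\}$, so that $Q(u)=0$ for $u\ge1$, and put
$$\Gamma(x)=\int_0^xQ(u)\,du=\int_0^\infty\min\{x,\Pr(|Y|>y)\}\,dy.$$
This function is concave and nondecreasing, with $\Gamma(0)=0$ and $\Gamma(x)\le(x\,\mathbb EY^2)^{1/2}$. For a random sign, $\Gamma(x)=\min\{1,x\}$. Let $\mathcal K$ be the cone of functions
$$\rho(x)=\int\Gamma(vx)\,d\mu(v),$$
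where $\mu$ is a finite nonnegative measure on $(0,1]$. By concavity and monotonicity,
$$\rho(x)\ge\min\{1,x\}\,\rho(1)\qquad(\rho\in\mathcal K).\tag{1.3}$$
The next lemma is proved in the appendix.

**Lemma 1.1**

1. *For every $\beta<1$ there is a constant $C$ such that $\Gamma(vx)\le Cx^\beta\Gamma(v)$ for $0<v,x\le1$.*
2. *Let $Y$ be Gaussian. Then $\Gamma'$ is locally Lipschitz on $(0,\infty)$, and $x^2|\Gamma''(x)|\le\frac\pi2\Gamma(x)$ for $x\ne1$. The function $\Lambda(u)=\log\Gamma(e^u)$ is concave on $\mathbb R$. On $(-\infty,0)$ it is smooth, $\Lambda''<0$, and $\Lambda'$ decreases from $1$ to $0$.*

Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm of $L_2(P_n)$. Suppose that $X$ is uniform on $[0,1]^d$ with $d\ge3$, and let $\mathcal W_n$ be the quadratic Wasserstein distance between its law and the empirical measure of $X_1,\dots,X_n$. It is known that $\mathbb E\mathcal W_n^2\le C_dn^{-2/d}$ (see [6]). Minkowski's inequality under an optimal coupling therefore gives
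$$\mathbb E\sup_{h\ 1\text{-Lipschitz}}\big(\|h\|_n-\|h\|\big)^2\le C_dn^{-2/d}.\tag{1.4}$$

From now on $0<\alpha<1/2$ and $\beta\in(\alpha,1)$ are fixed. Positive constants $c,C$ may depend on the noise, the exponents, the dimension, the class and the prescribed sequences, but never on sample sizes. The symbol $\asymp$ means equality up to such constants for large $n$.

## 2 Comparing two sample sizes

In this section we obtain the restrictions that a learning curve must satisfy.

### 2.1 The isomorphic bound and the generalization gap

**Definition 2.1** *Set $\Delta_n^2=\mathbb E\sup_{g\in G}(\|g\|_n-\|g\|)^2$. A convex class has exponent $\alpha$ if $r_n^*\asymp n^{-\alpha}$ and $\Delta_n^2=o(n^{-\alpha})$.*

The second condition makes coordinate projections almost isometric at the scale of the isomorphic bound. By (1.4), it holds for every class of $1$-Lipschitz functions on $[0,1]^d$ with uniform design, if $d\ge3$ and $\alpha<2/d$.

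**Lemma 2.2** *A convex class with $\Delta_n^2=o(n^{-\alpha})$ has exponent $\alpha$ if and only if $\Theta_n\asymp n^{-\alpha}$.*

The proof is in the appendix.

The minimizer $\hat g_n$ maximizes $J(g)=-P_nf_g=2\langle Y,g\rangle_n-\|g\|_n^2$. Its vector of fitted values is the Euclidean projection of $(Y_1,\dots,Y_n)$ onto a closed convex set. That vector is therefore unique, and
$$\langle Y-\hat g_n,\,g-\hat g_n\rangle_n\le0\qquad(g\in G).\tag{2.1}$$
Put $a_n=(\mathbb E\|\hat g_n\|_n^2)^{1/2}$ and $\tau_n=2\mathbb E\langle Y,\hat g_n\rangle_n$. The definitions, together with (2.1) for $g=0$, give
$$|a_n-\sqrt{R_n}|\le\Delta_n,\qquad 2a_n^2\le\tau_n,\qquad\Theta_n=R_n+\tau_n-a_n^2.\tag{2.2}$$

### 2.2 The constraint

**Theorem 2.3** *Let $G$ be any convex class and $B=\sup_{g\in G}\|g\|_\infty$. There are $\rho_k\in\mathcal K$ with $\rho_k(1)=\tau_k$ such that, for all $k$ and $n$,*
$$\rho_k(k/n)\le\tau_n+2a_n\big(\sqrt{R_k}+\Delta_n-a_n\big)+2B\sqrt{\mathbb EY^2/n}.$$

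**Proof:** Represent a sample of size $k$ as $(X_i',\varepsilon_i'Q(U_i'))$, with independent random signs $\varepsilon_i'$ and variables $U_i'$ uniform on $(0,1)$. Let $q(y)$ be the expected value of $\hat g_k(X_1')$ when the first response is set to $y$. Projections onto convex sets are monotone maps, so $q$ is nondecreasing. Hence
$$p(u):=2\,\mathbb E[\varepsilon_1'\hat g_k(X_1')\mid U_1'=u]=q(Q(u))-q(-Q(u))$$
is nonnegative, nonincreasing and bounded. Choose a finite measure $\mu_k$ on $(0,1]$ with $p(u)=\mu_k([u,1])$ almost everywhere, and let $\rho_k\in\mathcal K$ be the corresponding function. Fubini's theorem gives $\rho_k(x)=x\int_0^1Q(xu)p(u)\,du$. By exchangeability,
$$\rho_k(k/n)=\mathbb E\,\frac2n\sum_{i=1}^k\varepsilon_i'\,Q(kU_i'/n)\,\hat g_k(X_i').\tag{2.3}$$
In particular, $\rho_k(1)=\tau_k$.

We couple this sample with a sample $(X_i,\varepsilon_iQ(U_i))$ of size $n$. Let $m=\min\{k,n\}$. Mark the indices with $kU_i'\le m$ in the first sample and those with $nU_i\le m$ in the second, drawing the two sets of marks independently. Let $K$ and $N$ be their sizes. One of these equals $m$ and the other is binomial with mean $m$, so $\mathbb E|K-N|\le\sqrt m$.

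Given the marks, the marked triples $(X_i',\varepsilon_i',kU_i')$ and $(X_i,\varepsilon_i,nU_i)$ all have the same law. Let the first $\min\{K,N\}$ marked triples of the two samples coincide, and draw everything else conditionally independently. Each sample then has its correct distribution.

Now compare the sum in (2.3) with $2\langle Y,\hat g_k\rangle_n$, computed on the second sample.

- A shared triple contributes equally to both.
- An unshared point of the second sample contributes zero on average, since its sign is independent of everything else.
- An unmarked point of the first sample has $Q(kU_i'/n)=0$.
- There remain $(K-N)_+$ terms of (2.3). Given the marks, each has expected absolute value at most $2B\,\Gamma(m/n)/m$.

It follows that
$$\rho_k(k/n)\le2\mathbb E\langle Y,\hat g_k\rangle_n+\frac{2B\,\Gamma(m/n)}{\sqrt m}\le2\mathbb E\langle Y,\hat g_k\rangle_n+2B\sqrt{\mathbb EY^2/n}.$$
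Finally, (2.1) with $g=\hat g_k$ and the Cauchy–Schwarz inequality yield
$$2\mathbb E\langle Y,\hat g_k\rangle_n\le\tau_n+2a_n\big(\mathbb E\|\hat g_k\|_n^2\big)^{1/2}-2a_n^2,$$
and $(\mathbb E\|\hat g_k\|_n^2)^{1/2}\le\sqrt{R_k}+\Delta_n$. ∎

**Definition 2.4** *Nonnegative sequences $b_n=O(n^{-\alpha/2})$ and $\theta_n\asymp n^{-\alpha}$ form an admissible pair if there are $\rho_k\in\mathcal K$ with $\rho_k(1)=\theta_k+o(k^{-\alpha})$ such that*
$$\rho_k(k/n)\le\theta_n+2b_n(b_k-b_n)+o(n^{-\alpha})\tag{2.4}$$
*as $n\to\infty$, uniformly in $k\ge1$. A class realizes a pair of nonnegative sequences $(b_n,\theta_n)$ if $R_n=b_n^2+o(n^{-\alpha})$ and $\Theta_n=\theta_n+o(n^{-\alpha})$.*

For sign noise, (1.3) shows that one may always take $\rho_k(x)=\theta_k\min\{1,x\}$. This gives the explicit condition (1.2).

**Corollary 2.5** *Every pair realized by a convex class of exponent $\alpha$ is admissible.*

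**Proof:** The growth conditions follow from Lemma 2.2 and $R_n\le\Theta_n$. By (2.2),
$$a_n=b_n+o(n^{-\alpha/2}),\qquad\tau_n=\theta_n+o(n^{-\alpha}),\qquad 2b_n^2\le\theta_n+o(n^{-\alpha}).$$
Fix $\lambda>1$. Uniformly in $k\ge n/\lambda$ we have $\sqrt{R_k}=b_k+o(n^{-\alpha/2})$ and $b_k=O(n^{-\alpha/2})$, so Theorem 2.3 gives (2.4) in that range.

For $k<n/\lambda$, Lemma 1.1 gives $\rho_k(k/n)\le C(k/n)^\beta\tau_k\le C\lambda^{\alpha-\beta}n^{-\alpha}$, with $C$ independent of $\lambda$. Also $\theta_n+2b_n(b_k-b_n)\ge\theta_n-2b_n^2\ge-o(n^{-\alpha})$. Since $\lambda$ is arbitrary, (2.4) holds uniformly in $k$. ∎

Adding (2.4) to the same inequality with $k$ and $n$ exchanged gives, for $k\le n$,
$$2(b_n-b_k)^2\le\big[\rho_k(1)-\rho_k(k/n)\big]+\big[\rho_n(1)-\rho_n(n/k)\big]+o(k^{-\alpha}).\tag{2.5}$$
Together with (1.3), this proves (1.1).

## 3 Prescribing the learning curve

We now show that admissibility is also sufficient. Fix an integer $d$ with
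$$1/d<\alpha<2/d.$$
Such an integer exists for every $\alpha\in(0,1/2)$, and it is at least $3$. By a *Lipschitz class* we mean a convex class of $1$-Lipschitz functions on $[0,1]^d$, with $X$ uniform.

**Theorem 3.1** *For nonnegative sequences $(b_n)$ and $(\theta_n)$, the following are equivalent.*

1. *The pair is admissible.*
2. *The pair is realized by some convex class of exponent $\alpha$.*
3. *The pair is realized by a Lipschitz class of exponent $\alpha$ for which $\mathbb E\|\hat g_n-b_n\|^2=o(n^{-\alpha})$.*

In the last statement $b_n$ denotes a constant function. Thus the random excess risk, and not only its mean, follows the prescribed curve.

The class will have a finite set of generators for each $k$. They are close to the constant $b_k$ and carry up to $k$ small bumps. On a sample of size $n$ the bumps gain about $\rho_k(k/n)$ by fitting the noise, and (2.4) is the condition for the generators with $k=n$ to be nearly optimal in the convex hull. The following lemma is the quantitative statement.

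**Lemma 3.2** *Let $0\le b_k\le C_0k^{-\alpha/2}$. Let $\rho_k\in\mathcal K$ be given by measures $\mu_k$ of mass at most $\delta_k:=C_0k^{-\alpha}\log(ek)$, and set*
$$e_n=\sup_{k\ge1}\big[\rho_k(k/n)-\rho_n(1)-2b_n(b_k-b_n)\big]\ge0.$$
*There is a Lipschitz class such that, for all $n\ge2$ and every choice of empirical minimizer,*
$$\mathbb E\|\hat g_n-b_n\|^2+\mathbb E\big|J(\hat g_n)-\rho_n(1)+b_n^2\big|\le C\big(e_n+n^{-\alpha-c}\big).$$

To define the class, fix $\gamma\in(1/d,\alpha)$. At level $k$, divide $[0,1]^d$ into $\lceil k^\gamma\rceil^d\ge k$ equal cubes. For such a cube $I$, and for $1\le j\le k$, put
$$\chi_I(x)=\min\{1,\operatorname{dist}(x,\mathbb R^d\setminus I)/\delta_k\},\qquad h_{k,j}=\tfrac12\mu_k([j/k,1]).$$
Let $\Psi_k$ consist of the functions $\sum_{j=1}^kz_jh_{k,j}\chi_{I_j}$, where $z_j\in\{-1,0,1\}$ and $I_1,\dots,I_k$ are distinct cubes of level $k$. These functions are $1$-Lipschitz and bounded by $\delta_k$, and $\log|\Psi_k|\le Ck\log(ek)$. Define
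$$G=\overline{\operatorname{conv}}\ \bigcup_{k\ge1}\,(b_k+\delta_k+\Psi_k),$$
with the closure taken in the uniform norm. This set is compact by the Arzelà–Ascoli theorem. It contains positive constants, and it contains $0$ because $b_k+\delta_k\to0$.

**Lemma 3.3** *Let $M_k=\max_{\psi\in\Psi_k}2\langle Y,\psi\rangle_n$. For $n\ge2$,*
$$\mathbb E\sup_{k\ge1}\big(M_k-\rho_k(k/n)\big)_++\mathbb E\big(\rho_n(1)-M_n\big)_+\le Cn^{-\alpha-c}.$$

**Proof:** Since $\gamma d>1$, we can choose $\eta\in(0,1)$ with $(1-\eta)(\alpha+\gamma d)>\alpha+1$. Set $k_1=n^{1-\eta}$.

*Levels $k<k_1$.* Given the design, $\langle Y,\psi\rangle_n$ is subgaussian with parameter $C\delta_k/\sqrt n$ for each $\psi\in\Psi_k$. By a union bound, for every $u>0$, with probability at least $1-e^{-u}$,
$$M_k\le C\delta_k\sqrt{(k\log(ek)+u)/n}\quad\text{for all }k.$$
As $\alpha<1/2$, integration gives
$$\mathbb E\max_{k<k_1}M_k\le Ck_1^{1/2-\alpha}n^{-1/2}\log^{3/2}n\le Cn^{-\alpha-c}.$$

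*Levels $k\ge k_1$.* Let $Y_1^*\ge\dots\ge Y_n^*$ be the ordered values $|Y_i|$, with $Y_j^*=0$ for $j>n$. Put
$$T_k=\frac2n\sum_{j=1}^kh_{k,j}Y_j^*=\int\frac1n\sum_{j\le vk}Y_j^*\,d\mu_k(v).$$
Let $S$ and $S_n$ be the true and empirical survival functions of $|Y|$. For an integer $m\ge0$ we have $n^{-1}\sum_{j\le m}Y_j^*=\int_0^\infty\min\{m/n,S_n(y)\}\,dy$. Since $\Gamma$ is subadditive, it follows that
$$|T_k-\rho_k(k/n)|\le\delta_k\omega,\qquad\omega:=\int_0^\infty|S_n-S|\,dy+\Gamma(1/n).$$
The bound $\mathbb E|S_n(y)-S(y)|\le\sqrt{S(y)/n}$ gives $\mathbb E\omega\le Cn^{-1/2}$.

Call $i$ *crowded* if another design point lies within $\ell_\infty$ distance $k_1^{-\gamma}$ of $X_i$, and let $\zeta=n^{-1}\sum_{i\text{ crowded}}|Y_i|$. Then $\mathbb E\zeta\le Cnk_1^{-\gamma d}$. At every level $k\ge k_1$, an uncrowded point is alone in its cube. The heights $h_{k,j}$ are nonincreasing in $j$, so the rearrangement inequality gives $M_k\le T_k+2\delta_k\zeta$. By the choice of $\eta$,
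$$\mathbb E\sup_{k\ge k_1}\big(M_k-\rho_k(k/n)\big)_+\le Ck_1^{-\alpha}(\log n)\big(n^{-1/2}+nk_1^{-\gamma d}\big)\le Cn^{-\alpha-c}.$$

*The lower bound at level $n$.* Call $i$ *good* if it is uncrowded and $\chi_I(X_i)=1$, where $I$ is its cube of level $n$. The second requirement fails with probability at most $C\delta_nn^\gamma$. If a good point has rank $j$, give its cube the height $h_{n,j}$ and the sign of its response. Set $z_j=0$ for the other ranks. This shows that
$$M_n\ge T_n-\frac{2\delta_n}n\sum_{i\text{ not good}}|Y_i|.$$
Hence $\mathbb E(\rho_n(1)-M_n)_+\le C\delta_n(n^{-1/2}+nk_1^{-\gamma d}+\delta_nn^\gamma)$. This is at most $Cn^{-\alpha-c}$ because $\gamma<\alpha$. ∎

**Proof:** *(of Lemma 3.2)* Let $L(g)=2\langle Y-b_n,g\rangle_n$, so that
$$J(g)=L(g)+b_n^2-\|g-b_n\|_n^2.$$
Write $\bar Y=n^{-1}\sum_iY_i$ and $w_n=\rho_n(1)-b_n^2$.

A generator $g=b_k+\delta_k+\psi$ satisfies $g\ge b_k$ pointwise. Therefore
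$$L(g)\le M_k+C|\bar Y|-2b_nb_k\le\rho_n(1)-2b_n^2+e_n+Z,$$
where $Z=\sup_k(M_k-\rho_k(k/n))_++C|\bar Y|$. By Lemma 3.3 and $\alpha<1/2$, we have $\mathbb EZ\le Cn^{-\alpha-c}$. Since $L$ is linear and continuous, the bound extends to $G$, and
$$J(g)\le w_n+e_n+Z-\|g-b_n\|_n^2\qquad(g\in G).\tag{3.1}$$

The generator of level $n$ that attains $M_n$ lies between $0$ and $b_n+2\delta_n$. Thus
$$J(\hat g_n)\ge M_n-C|\bar Y|-(b_n+2\delta_n)^2\ge w_n-Z',$$
with $Z'\ge0$ and $\mathbb EZ'\le Cn^{-\alpha-c}$. Here we used Lemma 3.3 and $b_n\delta_n+\delta_n^2\le Cn^{-3\alpha/2}\log^2n$.

Combining this with (3.1), both $\|\hat g_n-b_n\|_n^2$ and $|J(\hat g_n)-w_n|$ are at most $e_n+Z+Z'$. The function $\hat g_n-b_n$ is $1$-Lipschitz and $2/d>\alpha$, so (1.4) transfers the first bound to the true norm. ∎

**Proof:** *(of Theorem 3.1)* Statement 3 implies statement 2, which implies statement 1 by Corollary 2.5.

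Assume statement 1, and let $\mu_k$ be the measure defining $\rho_k$. To apply Lemma 3.2 we must remove its mass near $0$. Put $\lambda=\log(ek)$, $n=\lceil k/\lambda\rceil$ and $x=k/n$. For large $k$ we have $1\le\lambda/2\le x\le\lambda$, and (2.4) gives $\rho_k(x)\le C\lambda^\alpha k^{-\alpha}$. For $v\le1/\lambda$, Lemma 1.1 gives $\Gamma(v)\le Cx^{-\beta}\Gamma(vx)$. Hence
$$\int_{(0,1/\lambda]}\Gamma\,d\mu_k\le C\lambda^{\alpha-\beta}k^{-\alpha}=o(k^{-\alpha}).$$

Restrict $\mu_k$ to $(1/\lambda,1]$. This decreases $\rho_k$, so it preserves (2.4), and we still have $\rho_k(1)=\theta_k+o(k^{-\alpha})$. The remaining mass is at most $\rho_k(1)/\Gamma(1/\lambda)\le Ck^{-\alpha}\log(ek)$.

Lemma 3.2 now applies with $e_n=o(n^{-\alpha})$. It gives $\mathbb E\|\hat g_n-b_n\|^2=o(n^{-\alpha})$. Consequently $R_n=b_n^2+o(n^{-\alpha})$ and $\Theta_n=R_n+\mathbb EJ(\hat g_n)=\theta_n+o(n^{-\alpha})$. The class has exponent $\alpha$ by (1.4) and Lemma 2.2. ∎

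## 4 Sign noise vs. Gaussian noise

It remains to see which learning curves admissibility allows when only the order of the isomorphic bound is given. For sign noise $\Gamma$ has a corner at $1$, while for Gaussian noise it has none. This changes the answer.

**Theorem 4.1** *Let $\varphi:\mathbb R\to[0,\infty)$ be continuous and periodic. Call $\varphi$ attainable if some convex class of exponent $\alpha$ satisfies*
$$R_n=n^{-\alpha}\big(\varphi(\log n)^2+o(1)\big).$$

1. *If $Y$ is a random sign, then $\varphi$ is attainable if and only if it is $\frac12$-Hölder.*
2. *If $Y$ is Gaussian, then $\varphi$ is attainable if and only if it is absolutely continuous with a square integrable derivative over a period.*

*In both cases, an attainable $\varphi$ is attained by a Lipschitz class for which*
$$\mathbb E\big\|\hat g_n-n^{-\alpha/2}\varphi(\log n)\big\|^2\le Cn^{-\alpha-c}.$$

**Proof:** Let $\ell$ be a period, and put $b(t)=e^{-\alpha t/2}\varphi(t)$ and $b_n=b(\log n)$. On $[0,\ell]$, each of the two regularity properties holds for $b$ exactly when it holds for $\varphi$.

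*Necessity.* By Corollary 2.5 the pair $(b_n,\Theta_n)$ is admissible, so (2.5) holds. For $t\in[0,\ell]$ and an integer $m$, put $n_m(t)=\lfloor e^{t+m\ell}\rfloor$. Then $e^{\alpha m\ell/2}b_{n_m(t)}\to b(t)$ as $m\to\infty$.

For $s<t$, apply (2.5) and (1.3) to $k=n_m(s)$ and $n=n_m(t)$. Multiplying by $e^{\alpha m\ell}$ and letting $m\to\infty$ gives $(b(t)-b(s))^2\le C(t-s)$. This is the Hölder condition.

Now let $Y$ be Gaussian. By Lemma 1.1, the second derivative of $h\mapsto\Gamma(ve^h)$ is at least $-C\Gamma(v)$ for almost every $|h|\le\ell+1$. Taylor's formula, integrated against $\mu_k$, gives for such $h$
$$\rho_k(e^h)\ge\rho_k(1)+h\sigma_k-Ch^2\rho_k(1),\qquad\sigma_k:=\int v\Gamma'(v)\,d\mu_k(v)\in[0,\rho_k(1)].$$
With $h=\log(n/k)\in(0,\ell+1]$, inequality (2.5) becomes
$$\frac{2(b_n-b_k)^2}h\le\sigma_k-\sigma_n+Chk^{-\alpha}+\frac{o(k^{-\alpha})}h.$$
Fix a partition $0=t_0<\dots<t_N=\ell$, and sum this over the consecutive sample sizes $n_m(t_j)$. The terms $\sigma_k-\sigma_n$ telescope. Multiplying by $e^{\alpha m\ell}$ and letting $m\to\infty$ yields
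$$\sum_j\frac{(b(t_{j+1})-b(t_j))^2}{t_{j+1}-t_j}\le C,$$
with $C$ independent of the partition. By F. Riesz's criterion [10], such a uniform bound holds exactly when $b$ is absolutely continuous on $[0,\ell]$ with $b'\in L_2$.

*Sufficiency.* We shall choose a positive function $\theta(t)$ comparable to $e^{-\alpha t}$, and numbers $v(s)\in(0,1]$ bounded away from $0$. With $\kappa_s(h)=\Gamma(v(s)e^{-h})/\Gamma(v(s))$, they will satisfy
$$\theta(s)\,\kappa_s(t-s)\le\theta(t)+2b(t)\big(b(s)-b(t)\big)\quad\text{for all }s,t.\tag{4.1}$$
For $s=\log k$, let $\mu_k$ be an atom of mass $\theta(s)/\Gamma(v(s))$ at $v(s)$. Then Lemma 3.2 applies with $e_n=0$ and gives the stated error bound. It also gives $\Theta_n\asymp n^{-\alpha}$, so the class has exponent $\alpha$.

Write $\theta=w+b^2$ and $h=t-s$. Then (4.1) is equivalent to
$$(b(t)-b(s))^2\le w(t)-w(s)+\theta(s)\big(1-\kappa_s(h)\big).\tag{4.2}$$
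For both noises we will have $\theta(t)=(A+O(1))e^{-\alpha t}$ with a large parameter $A$, and
$$e^{\alpha h}\kappa_s(h)\le1-c\quad\text{for }|h|\ge h_0,\tag{4.3}$$
where $c$, $h_0\le1$ and the $O(1)$ bound do not depend on $A$. For $|h|\ge h_0$, the left side of (4.1) is then at most $(1-c)(A+C)e^{-\alpha t}$, and the right side is at least $(A-C)e^{-\alpha t}$. So for large $A$ it suffices to prove (4.3), and (4.2) for $|h|\le h_0$.

For sign noise take $v(s)=1$, $w(t)=Ae^{-\alpha t}$ and $h_0=1$. Then $\kappa_s(h)=\min\{1,e^{-h}\}$, and (4.3) holds. For $|h|\le1$, the right side of (4.2) is at least
$$w(s)\big(e^{-\alpha h}-\kappa_s(h)\big)\ge cA|h|e^{-\alpha s}.$$
The left side is at most $C|h|e^{-\alpha s}$ by the Hölder condition, so (4.2) holds for large $A$.

For Gaussian noise we compensate for the missing corner by adding convexity to $w$. Let $H(u)$ be the supremum of the averages of $|b'|$ over intervals of length at most $1$ that contain $u$. The Hardy–Littlewood maximal theorem shows that $H$ is locally square integrable, and $H(u+\ell)=e^{-\alpha\ell/2}H(u)$. Hence
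$$V(t)=2\int_t^\infty(u-t)H(u)^2\,du$$
satisfies $V(t)+|V'(t)|\le Ce^{-\alpha t}$ and $V''=2H^2$ almost everywhere. If $0<|h|\le1$, then $H\ge|b(t)-b(s)|/|h|$ between $s$ and $t$. Taylor's formula therefore gives
$$V(t)-V(s)-hV'(s)\ge(b(t)-b(s))^2.\tag{4.4}$$

Take $w(t)=Ae^{-\alpha t}+V(t)$. Then $\sigma(s):=-w'(s)/\theta(s)=\alpha+O(1/A)$, uniformly in $s$. By Lemma 1.1 we may define $v(s)\in(0,1)$ by $\Lambda'(\log v(s))=\sigma(s)$, so that $\kappa_s'(0)=-\sigma(s)$. As $A\to\infty$, $v(s)$ tends uniformly to the point $v_*\in(0,1)$ at which $\Lambda'(\log v_*)=\alpha$. By (4.4), inequality (4.2) follows from
$$\theta(s)\big(\kappa_s(h)-1+\sigma(s)h\big)\le Ae^{-\alpha s}\big(e^{-\alpha h}-1+\alpha h\big).\tag{4.5}$$

Both sides of (4.5) vanish at $h=0$, together with their first derivatives. When $v(s)=v_*$, we have $\kappa_s''(0)=\alpha^2+\Lambda''(\log v_*)<\alpha^2$. By continuity there are $h_0\in(0,1]$ and $c>0$ such that, for all large $A$, all $s$ and $|h|\le h_0$, the function $\kappa_s''$ is uniformly bounded and $\kappa_s''(h)\le\alpha^2e^{-\alpha h}-c$. Comparing second derivatives proves (4.5) for large $A$.

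Finally, $h\mapsto\alpha h+\log\kappa_s(h)$ is concave and vanishes at $0$. When $v(s)=v_*$ it has a strict maximum there. For large $A$ it is therefore at most $-c$ at $\pm h_0$, and by concavity for all $|h|\ge h_0$. This proves (4.3). ∎

We close with the consequence for the isomorphic bound announced in the introduction.

**Corollary 4.2** *Let $Y$ be a random sign or Gaussian, and let $\lambda>1$. There is a Lipschitz class with $r_n^*\asymp n^{-\alpha}$ such that, for infinitely many $n$,*
$$R_n\le Cn^{-c}\,r_n^*\qquad\text{and}\qquad R_{\lceil\lambda n\rceil}\ge c\,r_n^*.$$

**Proof:** Apply Theorem 4.1 to a smooth $\varphi\ge0$ of period $2\log\lambda$ that vanishes near $0$ and equals $1$ near $\log\lambda$. Take $n=\lfloor\lambda^{2m}\rfloor$ with $m$ large. ∎

## A Appendix: Proofs

**Proof:** *(of Lemma 1.1)* If $Y$ is bounded, then $x\Gamma(1)\le\Gamma(x)\le x\|Y\|_\infty$ on $[0,1]$, and part 1 follows.

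Let $Y$ be Gaussian, $0<x<1$ and $y=Q(x)$. Then
$$x=\sqrt{2/\pi}\int_y^\infty e^{-z^2/2}dz,\qquad\Gamma(x)=\sqrt{2/\pi}\,e^{-y^2/2},\qquad\Gamma'(x)=y,\qquad\Gamma''(x)=-1/\Gamma(x).$$
The bound on $\Gamma''$ follows from $\Gamma(x)\ge x\sqrt{2/\pi}$. Also $\Gamma'(1-)=0$ and $\Gamma$ is constant on $[1,\infty)$, so $\Gamma'$ is locally Lipschitz. Next,
$$\Lambda'(\log x)=\frac{xy}{\Gamma(x)}=\int_0^\infty e^{-z-z^2/(2y^2)}\,dz.$$
The integral has a positive derivative in $y$ and increases from $0$ to $1$, while $dy/dx<0$. This proves part 2. Since $\Lambda'\ge0$ and $\Lambda'(-\infty)=1$, we have $\Lambda(u)-\Lambda(u-h)\ge\beta h-C$ for $u\le0\le h$. This is part 1. ∎

**Proof:** *(of Lemma 2.2)* Put $\hat J=J(\hat g_n)\ge0$ and $W_n=\mathbb E\hat J=\tau_n-a_n^2$. By (2.2), $W_n\le\Theta_n\le3W_n+2\Delta_n^2$. It is therefore enough to compare $r_n^*$ with $W_n$. Whenever the level set is nonempty,
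$$\xi_n(r)=r\,\mathbb E\sup_{g\in G,\ \|g\|^2\ge r}\Big(1+\frac{J(g)}{\|g\|^2}\Big).\tag{A.1}$$

Let $D=\sup_{g\in G}|\|g\|_n-\|g\||$. From $J(g/16)\le\hat J$ and $\|g\|^2\le\frac{15}{14}\|g\|_n^2+15D^2$ we get
$$J(g)\le16\hat J-\tfrac{15}{16}\|g\|_n^2\le16(\hat J+D^2)-\tfrac78\|g\|^2.$$
Hence $\xi_n(r)\le r/8+16(W_n+\Delta_n^2)$, and
$$r_n^*\le128(W_n+\Delta_n^2).\tag{A.2}$$

For the reverse bound, fix $g_0\in G$ with $\|g_0\|>0$. For $0<r\le\|g_0\|^2/9$, let $g_1\in G$ be the positive multiple of $g_0$ with norm $3\sqrt r$. Then $\mathbb E|J(g_1)|\le9r+Cn^{-1/2}$. Replacing one observation changes $\hat J$ by at most $C(1+|Y_i|+|Y_i'|)/n$, so the Efron–Stein inequality gives $\operatorname{var}\hat J\le C/n$. By the inequalities of Markov and Chebyshev, there is a constant $C_1$ such that $W_n\ge C_1(r+n^{-1/2})$ implies $\hat J\ge|J(g_1)|$ with probability at least $1/2$.

On that event some $g\in G$ has $\|g\|^2\ge r$ and $J(g)\ge0$. Indeed, take $g=\hat g_n$ if $\|\hat g_n\|^2\ge r$. Otherwise take $g=(\hat g_n+g_1)/2$ and use the concavity of $J$. The supremum in (A.1) is thus at least $1$ on this event. It is always at least $1+J(g_0)/\|g_0\|^2$, whose expected absolute value is $O(n^{-1/2})$. So $\xi_n(r)>r/4$ for all such $r$ once $n$ is large, and
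$$r_n^*\ge\min\big\{\|g_0\|^2/9,\ W_n/C_1-n^{-1/2}\big\}.\tag{A.3}$$
Since $\Delta_n^2$ and $n^{-1/2}$ are $o(n^{-\alpha})$, the lemma follows from (A.2) and (A.3). ∎
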